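\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\def\Rr{\mathbb{R}^n}
\def\C{{\bf C}}
\def\d{{\bf d}}
\def\e{{\bf e}}
\def\u{{\bf u}}
\def\v{{\bf v}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\SOL{{\rm SOL}}

\begin{document}
\begin{center}
{\bf On Column Sufficiency with One or Two Positive Off-Diagonal Entries and the Extended Horizontal Linear Complementarity Problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article, we determine how far the $Z$-matrix hypothesis can be relaxed in the cone test of Yadav and Palpandi for the column sufficient-$W$ property of a tuple $(C_0,\dots,C_k)$ of $n\times n$ matrices. Let $C_0$ be invertible, and let $\nu$ count the positive off-diagonal entries of $C_0^{-1}C_1,\dots,C_0^{-1}C_k$. For rational data, the property is decidable in polynomial time if $\nu=0$, or if $\nu\le1$ and $k\le2$. Deciding it is co-NP-complete for $\nu\le1$ and every $k\ge3$, and for $\nu\le2$ and every $k\ge1$. Recognizing $P$-matrices is also co-NP-complete with only two positive off-diagonal entries. Additionally, for $n\ge5$ we construct tuples with $\nu=2$ that pass the cone test and have a complementarity problem with at least $(k+1)^{n-4}$ isolated solutions. No problem has more than $(k+1)^n$, and a tuple with $\nu\le1$ that passes the test admits at most one.
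\end{abstract}

{\it MSC codes} 15B99, 90C33, 68Q17.

\section{Introduction}
A square matrix with no positive off-diagonal entry is called a $Z$-matrix. In the theory of the linear complementarity problem (LCP), this sign pattern allows several conditions on $\Rr$ to be checked on $\Rr_+$ alone, see \cite{LCP}. One of them is column sufficiency,
$$x*Mx\le0\implies x*Mx=0,$$
where $*$ is the entrywise product. Cottle, Pang and Venkateswaran \cite{CPV} showed that it characterizes the matrices $M$ whose LCPs all have convex solution sets.

For general matrices such conditions are hard to check. Coxson \cite{Cox} proved that recognizing $P$-matrices is co-NP-complete, and Tseng \cite{Tse} did the same for $P_0$-matrices and column sufficient matrices. Recently, Ma, V\'egh and Vladu \cite{MVV} obtained hardness for every class between $P$ and $P_0$. On the positive side, Hlad\'ik \cite{Hla} gave efficient tests for certain interval matrices centred at an $M$-matrix. We know of no earlier hardness result for these classes in which the number of positive off-diagonal entries is bounded.

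Sznajder and Gowda \cite{SG} studied an extension of the LCP to a tuple $\C=(C_0,\dots,C_k)$ of $n\times n$ matrices. Given $q\in\Rr$ and positive vectors $\d=(d_1,\dots,d_{k-1})$, the extended horizontal LCP, EHLCP$(\C,\d,q)$, asks for $x_0,\dots,x_k\in\Rr$ with
\begin{equation}\label{ehlcp}
C_0x_0=q+\sum_{i=1}^kC_ix_i,\quad x_0\wedge x_1=0,\quad (d_i-x_i)\wedge x_{i+1}=0\ \ (1\le i<k).
\end{equation}
Yadav and Palpandi \cite{YP} introduced the column sufficient-$W$ (cS-$W$) property and proved that it makes every solution set of (\ref{ehlcp}) convex. Their Theorem 4.5 and Corollary 4.6 show that, when every $C_0^{-1}C_i$ is a $Z$-matrix, it is enough to test the property on nonnegative vectors. This weaker requirement is the cone cS-$W$ property.

The equivalence already fails for $k=1$, $C_0=I$ and $C_1=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$. This leads to two questions. If only a few entries have the wrong sign, can the cone test be completed to an efficient exact test? And how far from convex can the solution sets be when the cone test is passed? For invertible $C_0$, let $\nu(\C)$ be the total number of positive off-diagonal entries in $C_0^{-1}C_1,\dots,C_0^{-1}C_k$. Our results are as follows.
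\begin{itemize}
\item[(i)] When these entries lie in one row, we find the exact condition that must be added to the cone test. It can be checked in polynomial time for $k\le2$.
\item[(ii)] For every $k\ge3$, a single positive entry makes the cS-$W$ property co-NP-complete to decide. The hard tuples have both the cone cS-$W$ property and the column $W_0$-property. In contrast, the column $W$-property is decidable in polynomial time for $\nu\le1$ and all $k$.
\item[(iii)] For every $k\ge1$, two positive entries give co-NP-completeness. This settles the complexity for each $k$ and each fixed bound on $\nu$ (Corollary \ref{dich}). It also sharpens the hardness results for $P$, $P_0$ and column sufficient matrices to matrices with two positive off-diagonal entries.
\item[(iv)] For $n\ge5$, a tuple with $\nu=2$ and the cone cS-$W$ property can have $(k+1)^{n-4}$ isolated solutions. This is optimal up to the factor $(k+1)^4$, and two positive entries are needed to have even two isolated solutions under the cone property.
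\end{itemize}

The paper is arranged as follows. Section 2 collects definitions and elementary lemmas. Section 3 treats one positive entry, and Section 4 treats two.

\section{Notation and Preliminaries}
\subsection{Notation}
The following conventions are used below.
\begin{itemize}
\item[(i)] $[n]=\{1,\dots,n\}$, $\wedge$ is the entrywise minimum, and $x^\pm=\max(\pm x,0)$. The $j$th unit vector is $e_j$, and $e(L)=\sum_{j\in L}e_j$.
\item[(ii)] $\SOL(\C,\d,q)$ is the solution set of (\ref{ehlcp}).
\item[(iii)] We take $C_0=I$. This loses nothing, since left multiplication by $C_0^{-1}$ preserves $\nu$, the properties defined below, and the family of solution sets.
\item[(iv)] For $\x=(x_1,\dots,x_k)\in(\Rr)^k$ we write $x_0=\C\x=\sum_{i=1}^kC_ix_i$. The support $S(\x)$ is the set of $j$ with $(x_i)_j\ne0$ for some $i\in[k]$. To restrict $\x$ to $T\subseteq[n]$ is to set its entries at indices outside $T$ to zero.
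\item[(v)] Column $(i,j)$ is the $j$th column of $C_i$. For $i\in[k]$, we say that $\x$ {\it uses} it if $(x_i)_j\neq0$, and $\e^{i,j}$ is the corresponding unit vector of $(\Rr)^k$.
\item[(vi)] Complexity statements refer to rational data. In the reductions, $\Phi$ is a 3-CNF formula with variables $v_1,\dots,v_N$ and $m$ clauses, and $\bar\ell$ is the negation of a literal $\ell$. An {\it occurrence} is a pair $(c,\ell)$ with $\ell$ in clause $c$.
\end{itemize}

We restate Definitions 5 and 6 of \cite{YP} in a convenient form.
\begin{definition}
A vector $\x$ is {\it reversed} if $x_i*x_l\ge0$ and $x_0*x_i\le0$ for all $i,l\in[k]$. It is a {\it witness at $(i,j)$}, where $0\le i<k$, if it is reversed and $(x_i)_j(x_{i+1})_j\ne0$. The tuple $\C$ has the {\it cS-$W$ property} if there is no witness, and the {\it cone cS-$W$ property} if there is no witness $\x\ge0$.
\end{definition}
Thus $\x\ge0$ is reversed exactly when $\C\x\le0$ on $S(\x)$. Deciding the cS-$W$ property is in co-NP, because the sign pattern of $(x_0,\dots,x_k)$ for a witness can be verified by linear programming.

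\begin{definition}[\cite{SG}]
A column representative of $\C$ is a matrix whose $j$th column is, for each $j$, one of the columns $(0,j),\dots,(k,j)$. With $C_0=I$, the tuple has the {\it column $W$-property} (resp.\ {\it column $W_0$-property}) if all representatives have positive (resp.\ nonnegative) determinant.
\end{definition}

\begin{theorem}[\cite{SG}]\label{SG}
The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\C$ has the column $W$-property.
\item[\rm(ii)] $\sum_{i=0}^kC_iD_i$ is nonsingular for all nonnegative diagonal matrices $D_i$ whose sum has a positive diagonal.
\item[\rm(iii)] $\SOL(\C,\d,q)$ is a single point for all $\d$ and $q$.
\end{itemize}
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.2]{YP}}]\label{YP}
If $\C$ has the cS-$W$ property, then $\SOL(\C,\d,q)$ is convex for all $\d$ and $q$.
\end{theorem}

The next lemma is essentially contained in the proof of \cite[Theorem 4.2]{YP}.
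\begin{lemma}\label{W}
$\C$ has the column $W$-property if and only if $0$ is the only reversed vector.
\end{lemma}
\begin{proof}
If Theorem \ref{SG}(ii) fails with a null vector $v\neq0$, then $x_i=D_iv$ defines a nonzero reversed vector with $x_0=-D_0v$. Conversely, let $\x\ne0$ be reversed, and let $v$ be the sign vector of $-x_0+x_1+\dots+x_k$. Put $(D_i)_{jj}=|(x_i)_j|$, except that $(D_0)_{jj}=1$ when $v_j=0$. Then $v\ne0$ and $(\sum_i C_iD_i)v=0$.
\end{proof}

\begin{lemma}\label{tri}
If every $C_i$ has a positive diagonal and no negative entry above the diagonal, then $\C$ has the cone cS-$W$ property.
\end{lemma}
\begin{proof}
If $0\ne\x\ge0$ and $j=\min S(\x)$, then $(\C\x)_j>0$. So $\x$ is not reversed.
\end{proof}

We also use the standard parametrization of the complementarity conditions. For $z\in\Rr$, put $\varphi_0(z)=z^-$ and
$$\varphi_i(z)=\Big(z-\sum_{l<i}d_l\Big)^+\wedge d_i\quad(1\le i<k),\qquad \varphi_k(z)=\Big(z-\sum_{l<k}d_l\Big)^+ .$$
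The map $z\mapsto(\varphi_0(z),\dots,\varphi_k(z))$ is a homeomorphism onto the set of vectors satisfying the complementarity conditions in (\ref{ehlcp}), with inverse $-x_0+x_1+\dots+x_k$. Hence $\SOL(\C,\d,q)$ is homeomorphic to the zero set of
\begin{equation}\label{F}
F(z)=q-\varphi_0(z)+\sum_{i=1}^kC_i\varphi_i(z).
\end{equation}

\begin{lemma}\label{nonconvex}
Let $\x$ be a witness at $(0,f)$. Suppose that only $x_0$ and $x_1$ are nonzero at the index $f$, and that at most one of $x_0,\dots,x_k$ is nonzero at each other index. Then for every $\d$ there is a $q$ such that $\SOL(\C,\d,q)$ is not convex.
\end{lemma}
\begin{proof}
We may assume $(x_1)_f>0>(x_0)_f$. For each $j\ne f$ with some $(x_i)_j\ne0$, choose $z_j$ inside the interval on which $(\varphi_i)_j$ is strictly monotone. Put $z_f=\varepsilon(x_0)_f$, and let the remaining $z_j$ be zero. For small $\varepsilon>0$, both
$$\u=(\varphi_0(z),\dots,\varphi_k(z))\quad\text{and}\quad\u+\varepsilon(x_0,\dots,x_k)$$
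satisfy the complementarity conditions. As $x_0=\C\x$, they solve (\ref{ehlcp}) for the same $q$. The first two vectors of their midpoint are both positive at $f$, so the midpoint is not a solution.
\end{proof}

\section{The cS-$W$ Property with One Positive Entry}
In this section, {\it all positive off-diagonal entries of $C_1,\dots,C_k$ lie in one row $r$}. This covers the case $\nu(\C)\le1$. We first describe all failures of the cS-$W$ property, and then derive an algorithm for $k\le2$ and a lower bound for $k\ge3$.

The sign pattern gives the following fact.
\begin{itemize}
\item[(Z)] If $\y\ge0$ and $j\notin S(\y)\cup\{r\}$, then $(\C\y)_j\le0$. Equality holds exactly when all columns used by $\y$ vanish in row $j$.
\end{itemize}
Therefore the nonnegative reversed vectors form the union of the polyhedral cones
$$K=\{\y\ge0:\ r\notin S(\y),\ (\C\y)_j\le0\ \ \forall j\ne r\},\qquad K'=\{\y\ge0:\ \C\y\le0\}.$$

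\begin{lemma}\label{split}
Let $\C$ have the cone cS-$W$ property.
\begin{itemize}
\item[\rm(i)] If $\y\in K$, then $\C\y=\lambda e_r$ for some $\lambda\ge0$, and the columns used by $\y$ vanish outside the rows $S(\y)\cup\{r\}$.
\item[\rm(ii)] If $\x$ is reversed and $r\notin Q=S(\x^-)$, then $\x^-\in K$, $\C\x=0$ on $Q$, and the columns used by $\x^+$ vanish in the rows $Q$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Suppose $(\C\y)_j<0$ for some $j\in[n]$, and add a small positive multiple of $\e^{1,j}$ to $\y$. Row $j$ stays negative. The other rows in $S(\y)$ do not increase, since $r\notin S(\y)$. This gives a nonnegative witness at $(0,j)$, a contradiction. Hence $\C\y\ge0$, and the claims follow from the definition of $K$ and (Z).

(ii) The supports of $\x^+$ and $\x^-$ are disjoint. For $j\in Q$ we have $(\C\x)_j\ge0$, so (Z) gives
$$(\C\x^-)_j\le(\C\x^+)_j\le0.$$
With (Z) for the other rows, this shows $\x^-\in K$. By (i), both displayed quantities are zero. The last claim follows from (Z).
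\end{proof}
Replacing a reversed $\x$ by $-\x$ if necessary, we can always arrange $r\notin S(\x^-)$.

\begin{rem}\label{remW}
The proof that $\x^-\in K$ does not use the cone property. By Lemma \ref{W}, $\C$ therefore has the column $W$-property exactly when $K=K'=\{0\}$. For every $k$, this is decided by two linear programs.
\end{rem}

\begin{definition}
Let $Q\subseteq[n]\setminus\{r\}$. Column $(i,j)$, $0\le i\le k$, is {\it $Q$-free} if $j\notin Q$ and the column vanishes in the rows $Q$. The digraph $G_Q$ on $[n]\setminus Q$ has an arc $j\to l$ ($l\ne j$) if some $Q$-free column $(i,j)$ is negative in row $l$. An index $j$ is an {\it exit} if two consecutive columns $(i,j)$ and $(i+1,j)$ are $Q$-free.
\end{definition}
Note that $(0,j)$ is $Q$-free for every $j\notin Q$. We can now say exactly what the cone test misses.

\begin{theorem}\label{char}
Let the positive off-diagonal entries lie in row $r$, and let $\C$ have the cone cS-$W$ property. Then the following are equivalent.
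\begin{itemize}
\item[\rm(i)] $\C$ does not have the cS-$W$ property.
\item[\rm(ii)] There is $\y\in K$ with $\C\y=e_r$ such that, for $Q=S(\y)$, the digraph $G_Q$ has a path, possibly of length zero, from $r$ to an exit.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\implies$(ii): Let $\x$ be a witness at $(i,j)$ with $r\notin Q=S(\x^-)$, and put $P=S(\x^+)$. By Lemma \ref{split}, $\x^-\in K$ and
$$\C\x=\C\x^+-\lambda e_r,\qquad\lambda\ge0.$$
On $Q$, both $\C\x$ and $\C\x^-$ vanish. So $j\in Q$ would make $\x^-$ a nonnegative witness, and therefore $j\in P$. If $\lambda=0$ or $r\notin P$, then $\C\x^+=\C\x$ on $P$, and $\x^+$ is a nonnegative witness. Hence $\lambda>0$, and we put $\y=\x^-/\lambda$. The columns used by $\x^+$ are $Q$-free, so $j$ is an exit.

Let $R$ be the set of indices reachable from $r$ in $G_Q$, and let $T=P\setminus R$. A column used by $\x^+$ at an index of $R$ vanishes in the rows $T$, since a nonzero entry there would be negative and give an arc. Thus the restriction $\w$ of $\x^+$ to $T$ satisfies $\C\w=\C\x^+=\C\x$ on $T$. If $j\in T$, then $\w$ is a nonnegative witness. Hence $j\in R$.

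(ii)$\implies$(i): Let $r=j_0,j_1,\dots,j_p$ be a simple path to an exit. Let the $Q$-free column $(i_t,j_t)$ give the arc $j_t\to j_{t+1}$; necessarily $i_t\ge1$. Let $(i,j_p)$ and $(i+1,j_p)$ be $Q$-free. Put $\v=\e^{1,j_p}$ if $i=0$, and $\v=\e^{i,j_p}+\e^{i+1,j_p}$ otherwise. Consider
$$\w=\sum_{t=0}^{p-1}\varepsilon^t\e^{i_t,j_t}+\varepsilon^p\v,\qquad\varepsilon>0.$$
In row $j_t$ with $t\ge1$, the column at $j_{t-1}$ contributes a negative multiple of $\varepsilon^{t-1}$. The columns at $j_t$ contribute $O(\varepsilon^t)$, and all other contributions are nonpositive because $j_t\ne r$. So $(\C\w)_{j_t}<0$ for small $\varepsilon$. Also $\C\w=0$ on $Q$. For large $\lambda>0$, the vector $\x=\w-\lambda\y$ has $\C\x=0$ on $Q$ and $\C\x<0$ on the whole path. It is a witness at $(i,j_p)$.
\end{proof}
If $\nu(\C)=0$, then (Z) also holds for $j=r$, so $\C\y=e_r$ is impossible for $\y\in K$. We recover \cite[Theorem 4.5]{YP}. Next we show that for $k\le2$ there are only a few sets $Q$ to examine.

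\begin{theorem}\label{poly}
The cS-$W$ property is decidable in polynomial time if $\nu(\C)=0$, or if $k\le2$ and the positive off-diagonal entries lie in one row.
\end{theorem}
\begin{proof}
For each of $K$ and $K'$ and each $(i,j)$, one linear program decides whether the cone contains a witness at $(i,j)$. We require $(y_{i+1})_j\ge1$, together with $(y_i)_j\ge1$ if $i\ge1$, or $(\C\y)_j\le-1$ if $i=0$. This decides the cone property and settles the case $\nu(\C)=0$.

Now assume the cone property and $k\le2$. By linear programming, find $\y^*\in K$ that uses every column used by some member of $K$. Since $\y^*$ is not a witness and $k\le2$, it uses exactly one column at each index of $U=S(\y^*)$. Join two indices of $U$ when the column used at one is nonzero in the row of the other. Call the components of this graph {\it blocks}.

We claim that $S(\y)$ is a union of blocks for every $\y\in K$. Put $T=U\setminus S(\y)$. By Lemma \ref{split}(i), the columns used at $S(\y)$ vanish in the rows $T$. So the restriction $\w$ of $\y^*$ to $T$ has $\C\w=\C\y^*=0$ on $T$, and $\w\in K$ by (Z). Applying Lemma \ref{split}(i) to $\w$, we see that the columns used at $T$ vanish in the rows $S(\y)$. This proves the claim.

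The restriction of $\y\in K$ to a block is again in $K$. If $\C\y=e_r$, then a positive multiple of one such restriction is also mapped to $e_r$, and its support is a block contained in $S(\y)$. Shrinking $Q$ preserves free columns, arcs and exits. Hence Theorem \ref{char}(ii) need only be checked when $Q$ is a block. This takes one linear program and one graph search for each of at most $n$ blocks.
\end{proof}

For every $k$, the cone property retains two consequences of the cS-$W$ property. The degree argument below is the weak univalence argument of Gowda and Sznajder \cite{GS}.
\begin{proposition}\label{W0}
Let the positive off-diagonal entries lie in one row, and let $\C$ have the cone cS-$W$ property. Then $\C$ has the column $W_0$-property, and an isolated point of $\SOL(\C,\d,q)$ is its only point.
\end{proposition}
\begin{proof}
For $\varepsilon>0$ let $\C^\varepsilon=(I,C_1+\varepsilon I,\dots,C_k+\varepsilon I)$. Suppose $\x\ne0$ is reversed for $\C^\varepsilon$, with $r\notin S(\x^-)$. Then $\x$ is reversed for $\C$, and $\C\x$ is nonzero throughout $S(\x)$. Lemma \ref{split}(ii) forces $\x\ge0$. Adding a small positive multiple of $\e^{1,j}$ with $j\in S(\x)$ produces a nonnegative witness for $\C$, a contradiction. By Lemma \ref{W}, $\C^\varepsilon$ has the column $W$-property. Letting $\varepsilon\to0$ gives the column $W_0$-property.

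By Theorem \ref{SG}, the maps $F_\varepsilon$ defined by (\ref{F}) for $\C^\varepsilon$ are injective. They converge to $F$ uniformly on bounded sets. Suppose $a$ is an isolated zero of $F$ and $b$ is another zero. Take an open ball $B$ about $a$ whose closure contains no other zero. For small $\varepsilon$, the degree $\deg(F,B,0)$ equals both $\deg(F_\varepsilon,B,F_\varepsilon(a))=\pm1$ and $\deg(F_\varepsilon,B,F_\varepsilon(b))=0$. This is impossible.
\end{proof}

When $k\ge3$, a member of $K$ can choose between the non-consecutive columns $(1,j)$ and $(3,j)$. The set $Q$ can then encode a truth assignment. The device of a clause path that must avoid the neighbours of chosen literals comes from hardness proofs for induced paths \cite{Bie,KK}.

\begin{theorem}\label{one}
Fix $k\ge3$. From $\Phi$ one can construct in polynomial time a tuple $\C$ with $C_0=I$, $n=O(N+m)$, entries in $\{-1,0,1,2\}$ and $\nu(\C)=1$, such that:
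\begin{itemize}
\item[\rm(i)] $\C$ has the cone cS-$W$ property and the column $W_0$-property;
\item[\rm(ii)] if $\Phi$ is unsatisfiable, then $\C$ has the cS-$W$ property;
\item[\rm(iii)] if $\Phi$ is satisfiable, then for every $\d$ some $\SOL(\C,\d,q)$ is not convex.
\end{itemize}
\end{theorem}
\begin{proof}
The index set has two parts. The first, $V$, consists of $a_0,\dots,a_N$ and the $2N$ literals; we put $a_{N+1}=a_0$. The second consists of layers $L_0=\{r\}$, $L_1,\dots,L_m$, $L_{m+1}=\{f\}$, where $L_c$ is the set of occurrences in clause $c$. For $t\in[N]$ and $c\in[m]$, the {\it special} columns are
$$\begin{array}{ll}
(1,a_0): & e_{a_0}-e_{a_1}+e_r,\\
(1,a_t): & e_{a_t}-e_{v_t},\\
(3,a_t): & e_{a_t}-e_{\bar v_t},\\
(1,\ell): & e_\ell-e_{a_{t+1}}\qquad(\ell\in\{v_t,\bar v_t\}),\\
(2,r): & e_r-e(L_1),\\
(2,(c,\ell)): & e_{(c,\ell)}-e(L_{c+1})-e_{\bar\ell},\\
(1,f): & e_f.
\end{array}$$
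Every other column $(i,j)$ with $i\in[k]$ is $2e_j-e_{a_0}$. The only positive off-diagonal entry is $(C_1)_{r,a_0}=1$.

(i) Let $\y\ge0$ be reversed. On the layers, taken in order, each $C_i$ is lower triangular with a positive diagonal. The columns at $V$ are nonnegative in the layer rows. So the first layer index $j$ in $S(\y)$ would have $(\C\y)_j>0$. Hence $S(\y)\subseteq V$, and $\C\y\le0$ on $V$ by (Z).

The sum over the rows $V$ of a column at $V$ is $0$ if the column is special, and $1$ otherwise. Therefore $\C\y=0$ on $V$, and $\y$ uses only special columns. No two special columns at the same index are consecutive, so $\y$ is not a witness. This is the cone property, and Proposition \ref{W0} gives the column $W_0$-property.

(ii) Suppose the cS-$W$ property fails, and take $\y$ and $Q$ from Theorem \ref{char}. Row $r$ gives $(y_1)_{a_0}=1$. By the proof of (i), $\y$ uses only special columns at $V$. By Lemma \ref{split}(i), their negative entries lie in the rows $Q$. Starting from $a_0$, we find that $Q$ contains every $a_t$ and at least one literal of each variable. For each variable, declare one such literal true.

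The $Q$-free columns with $i\ge1$ are now exactly $(2,r)$, $(1,f)$, and the columns $(2,(c,\ell))$ with $\bar\ell\notin Q$. So $f$ is the only exit, and no arc of $G_Q$ leaves an index of $V$. The path from $r$ to $f$ must leave each layer $L_c$, $c\in[m]$, through an occurrence $(c,\ell)$ with $\bar\ell\notin Q$. Such a literal $\ell$ is true. Thus $\Phi$ is satisfiable.

(iii) Let $\ell_1,\dots,\ell_N$ be the true literals of a satisfying assignment, and let $o_c$ be an occurrence of a true literal in clause $c$. Let $\y$ be the sum of the unit vectors of the special columns along the cycle
$$a_0\to a_1\to\ell_1\to a_2\to\dots\to\ell_N\to a_0.$$
Then $\C\y=e_r$. Put
$$\x=\e^{2,r}+\sum_{c=1}^m\e^{2,o_c}+\tfrac12\e^{1,f}-\y.$$
We have $(\C\x)_f=-\frac12$. The other nonzero entries of $\C\x$ lie at unchosen occurrences and false literals, which are outside $S(\x)$. Lemma \ref{nonconvex} applies.
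\end{proof}

\section{The cS-$W$ Property with Two Positive Entries}
With two positive entries, hardness appears already for the standard LCP. We use the fact that $M$ is a $P$-matrix (all principal minors positive) if and only if $x*Mx\le0$ implies $x=0$, see \cite[Theorem 3.3.4]{LCP}. The reduction again uses the induced path device of \cite{Bie,KK}.

\begin{theorem}\label{two}
From $\Phi$ one can construct in polynomial time a matrix $M$ of order $O(N+m)$, with entries in $\{0,\pm1,\pm3\}$ and exactly two positive off-diagonal entries, such that the following hold for $\C=(I,M,I,\dots,I)$ and every $k\ge1$:
\begin{itemize}
\item[\rm(i)] $\C$ has the cone cS-$W$ property;
\item[\rm(ii)] if $\Phi$ is unsatisfiable, then $M$ is a $P$-matrix and $\C$ has the column $W$-property;
\item[\rm(iii)] if $\Phi$ is satisfiable, then $M$ has a negative principal minor, and for every $\d$ some $\SOL(\C,\d,q)$ is not convex.
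\end{itemize}
\end{theorem}
\begin{proof}
Put $s=N+m+2$. The indices are arranged in the ordered layers $L_0,\dots,L_{N+1},L'_0,\dots,L'_{m+s}$, where
$$L_0=\{a\},\quad L_t=\{v_t,\bar v_t\}\ \ (t\in[N]),\quad L_{N+1}=\{b\},\quad L'_0=\{b'\}.$$
For $c\in[m]$, $L'_c$ is the set of occurrences in clause $c$, and $L'_{m+t}=\{g_t\}$ for $t\in[s]$. Writing $x(L)=\sum_{j\in L}x_j$, define $M$ by
$$\begin{aligned}
(Mx)_a&=x_a+x_{g_s},\\
(Mx)_j&=3x_j-x(L_{t-1})&&(j\in L_t,\ t\in[N+1]),\\
(Mx)_{b'}&=x_{b'}+x_b,\\
(Mx)_{(c,\ell)}&=3x_{(c,\ell)}-x(L'_{c-1})-3x_{\bar\ell},\\
(Mx)_{g_t}&=x_{g_t}-3x(L'_{m+t-1})&&(t\in[s]).
\end{aligned}$$
The positive off-diagonal entries are at $(a,g_s)$ and $(b',b)$.

(i) The only nonzero entry above the diagonal is $M_{a,g_s}=1$. Apply Lemma \ref{tri}.

(ii) Suppose $x\ne0$ and $x*Mx\le0$. For $j\ne a$ write $(Mx)_j=M_{jj}(x_j-\xi_j)$, where $\xi_j$ is a linear form in the earlier coordinates. Then
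\begin{equation}\label{between}
\min(0,\xi_j)\le x_j\le\max(0,\xi_j).
\end{equation}
If $x_a=0$, this forces $x=0$. So we may assume $x_a>0$, and row $a$ gives $x_{g_s}<0$.

By (\ref{between}), $x\ge0$ on $L_0,\dots,L_{N+1}$, and the maximum of $x$ on $L_t$ does not increase with $t$. Put $\beta=x_b\ge0$. Each variable has a literal $\ell$ with $x_\ell\ge\beta$; declare one such literal true. Next, $x_{b'}\ge-\beta$. As each layer has at most three elements, induction on $c$ gives
$$x_{(c,\ell)}\ge\min(0,\,x_{\bar\ell}-\beta)\ge-\beta .$$
Since $\Phi$ is unsatisfiable, some clause $c$ has only false literals. For these $x_{\bar\ell}\ge\beta$, so $x\ge0$ on $L'_c$. By (\ref{between}), $x\ge0$ on all later layers, which contradicts $x_{g_s}<0$. Hence $M$ is a $P$-matrix. Each representative of $\C$ has determinant $1$ or a principal minor of $M$, so $\C$ has the column $W$-property.

(iii) Take true literals $\ell_t$ and occurrences $o_c$ of true literals from a satisfying assignment. Set
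$$x_a=1,\quad x_{\ell_t}=3^{-t},\quad x_b=-x_{b'}=3^{-N-1},\quad x_{o_c}=-3^{-N-1-c},\quad x_{g_t}=-3^{t-N-1-m},$$
and let all other coordinates be zero. On the support $J$ of $x$ we have $M_{JJ}x_J=-2e_a$. Cramer's rule gives
$$\det M_{JJ}=-2\det M_{J\setminus\{a\},J\setminus\{a\}}<0,$$
because the last matrix is triangular with a positive diagonal. Finally, Lemma \ref{nonconvex} applies to $(x,0,\dots,0)$ with $f=a$.
\end{proof}

Combining Theorems \ref{YP}, \ref{poly}, \ref{one} and \ref{two} with Lemma \ref{W}, we obtain the full classification.
\begin{corollary}\label{dich}
Fix $k\ge1$ and an integer $\nu_0\ge0$, and consider rational tuples with $C_0$ invertible and $\nu(\C)\le\nu_0$.
\begin{itemize}
\item[\rm(i)] If $\nu_0=0$, or if $\nu_0=1$ and $k\le2$, the cS-$W$ property is decidable in polynomial time.
\item[\rm(ii)] In every other case, deciding the cS-$W$ property is co-NP-complete, and deciding whether all sets $\SOL(\C,\d,q)$ are convex is co-NP-hard. This holds even for tuples with $C_0=I$, integer entries of absolute value at most $3$, and the cone cS-$W$ property.
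\end{itemize}
\end{corollary}

\begin{corollary}
For every class of matrices between $P$ and $P_0$, membership is strongly co-NP-hard for matrices with two positive off-diagonal entries. For matrices with at most one such entry, the $P$-property and column sufficiency are decidable in polynomial time.
\end{corollary}
\begin{proof}
Use Theorem \ref{two}, and then Remark \ref{remW} and Theorem \ref{poly} with $k=1$.
\end{proof}

\begin{rem}
Both reductions have $n=O(N+m)$. By the sparsification lemma \cite{IPZ}, none of these hard problems can be solved in time $2^{o(n)}$ unless the exponential time hypothesis fails.
\end{rem}

Our last result needs no complexity assumption. Every $\SOL(\C,\d,q)$ is a union of $(k+1)^n$ convex polyhedra, so it has at most $(k+1)^n$ isolated points. Under the cone property, there is at most one if $\nu(\C)\le1$, by Proposition \ref{W0}. A second positive entry brings us within a factor $(k+1)^4$ of the maximum. We count solutions by iterating a zigzag map, as in \cite{Tel}. We then correct the signs by adding multiples of a quantity that is held constant, in the spirit of Smale \cite{Sma}.

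\begin{theorem}\label{many}
For all $k\ge1$ and $n\ge5$, there are $\d$, $q$ and a tuple $\C$ with $C_0=I$, $\nu(\C)=2$ and the cone cS-$W$ property, such that $\SOL(\C,\d,q)$ has at least $(k+1)^{n-4}$ isolated points.
\end{theorem}
\begin{proof}
Let every $d_i$ be the all-ones vector. Then each $\varphi_i$ acts on all coordinates by one scalar function, also written $\varphi_i$. We have $\sum_{i=1}^k\varphi_i(t)=t^+$, and $\varphi_1(t)=t$ on $(0,1)$. If $C_i=I-B_i$, the equation $F(z)=0$ reads
\begin{equation}\label{fix}
z=-q+\sum_{i=1}^kB_i\varphi_i(z).
\end{equation}

{\it Step 1: a system with arbitrary signs.} Put $p=k+1$, $m=n-4$ and
$$\psi(t)=k-2p\sum_{i\in[k],\ i\text{ odd}}\varphi_i(t),\qquad\tau(t)=pt+\psi(t).$$
The function $\tau$ maps each of the $p$ intervals $[-1,0],\dots,[k-1,k]$ affinely onto $[-1,k]$, with slope $\pm p$. For unknowns $z_0,\dots,z_{m+1}$, define the expressions $A_1=p\varphi_1(z_0)-1$ and $A_{j+1}=pA_j+\psi(z_j)$ for $j\in[m]$. Consider the system
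\begin{equation}\label{sys}
z_0=1-\varphi_1(z_{m+1}),\qquad z_j=A_j\ \ (j\in[m]),\qquad z_{m+1}=A_{m+1}+\tfrac32-\varphi_1(z_0).
\end{equation}
When $z_0,z_{m+1}\in(0,1)$, it is equivalent to
$$z_j=\tau^{j-1}(pz_0-1)\ \ (j\in[m]),\qquad z_{m+1}=1-z_0,\qquad\tau^m(pz_0-1)=-\tfrac12.$$
The last equation has $p^m$ roots in $(0,1)$. At each resulting solution no $z_j$ is an integer, because $\tau$ maps integers to integers. So (\ref{sys}) is an affine system near that solution. It is nonsingular there, since elimination leaves one equation in $z_0$ with slope $\pm p^{m+1}$.

{\it Step 2: correcting the signs.} For $j\in[m+1]$, the equation for $z_j$ has the form
$$z_j=R_j:=\beta_j+\sum_{l=0}^{j-1}\sum_{i=1}^k\alpha_{jli}\varphi_i(z_l)$$
with constants $\beta_j$ and $\alpha_{jli}$. Take $0<\varepsilon<1$, add two unknowns $h$ and $g$, and consider
\begin{equation}\label{big}
\begin{aligned}
h&=1-\varphi_1(g),\\
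z_0&=1-\varphi_1(z_{m+1}),\\
z_j&=R_j+\varepsilon^{-2j}\Big(\varphi_1(h)-1+\sum_{l=0}^{j-1}\varepsilon^{2l+1}z_l^+\Big)\qquad(j\in[m+1]),\\
g&=\sum_{l=0}^{m+1}\varepsilon^{2l+1}z_l^+.
\end{aligned}
\end{equation}
This is a system of the form (\ref{fix}) in the $n$ unknowns $h,z_0,\dots,z_{m+1},g$, taken in this order. For $l<j$, the coefficient of $\varphi_i(z_l)$ in the equation for $z_j$ is at least $\alpha_{jli}+1/\varepsilon$, which is positive for small $\varepsilon$. So the $B_i$ are nonnegative and strictly lower triangular, apart from two entries $-1$ of $B_1$. These lie above the diagonal, at $(h,g)$ and $(z_0,z_{m+1})$. Thus $\nu(\C)=2$, and Lemma \ref{tri} gives the cone property.

{\it Step 3: the solutions persist.} On the open set $0<g<1$, the first equation of (\ref{big}) gives $\varphi_1(h)-1=-g$. Using the last equation, the equations for $z_j$ become
$$z_j=R_j-\sum_{l=j}^{m+1}\varepsilon^{2(l-j)+1}z_l^+\qquad(j\in[m+1]).$$
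Near each solution from Step 1, this is an $O(\varepsilon)$ affine perturbation of a nonsingular affine system. For small $\varepsilon$ it therefore has an isolated solution nearby, and these $p^m$ solutions are distinct. They are bounded as $\varepsilon\to0$ and have $z_0>0$, so indeed $0<g<1$. Each extends uniquely to an isolated solution of (\ref{big}). By (\ref{F}), we obtain $p^m=(k+1)^{n-4}$ isolated points of $\SOL(\C,\d,q)$.
\end{proof}

\section{Conclusion}
In this article, we measured the distance from the $Z$-matrix hypothesis of \cite{YP} by the number $\nu$ of positive off-diagonal entries. Unless P${}={}$NP, the largest fixed bound on $\nu$ that permits a polynomial test for the cS-$W$ property is one for $k\le2$ and zero for $k\ge3$. For $\nu\le1$, the cone property still gives the column $W_0$-property and at most one isolated solution. For $\nu=2$ and $n\ge5$, it allows $(k+1)^{n-4}$ isolated solutions. In Theorem \ref{two} the two positive entries involve four distinct indices; we have not determined the complexity for $k=1$ when they form a symmetric pair.

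\end{document}
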